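# Limits of Singular Value Methods for Learning Multivariate Latent Tree Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how many samples are needed to recover a multivariate latent tree when each pair of observed variables is summarized by the singular values of its empirical second-moment matrix. The Spectral Recursive Grouping algorithm of Anandkumar et al. uses such summaries, as do all methods based on log-determinant distances. Its sample size bound scales as $\gamma_{\max}^2/\gamma_{\min}^4$, where $\gamma_{\min}$ and $\gamma_{\max}$ bound the singular values for certain well-correlated pairs. This exceeds the cost of estimating those singular values by a squared condition number. We show that the excess is unavoidable. For every sufficiently large fixed hidden dimension, on large trees with short edges or weak signals, we prove a lower bound that matches the algorithm up to a constant factor. It applies to every estimator based on pairwise singular values or on pairwise canonical correlations. We also show that the accuracy the algorithm demands of the singular values is optimal in all parameters, including the dimension. The proofs construct models with different topologies whose pairwise second-moment matrices are nearly isospectral, although the matrices themselves are much easier to tell apart.

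## 1 Introduction

Latent tree models explain many observed variables through a tree of unobserved ones, and they are widely used in phylogenetics and machine learning. Most provable methods for finding the tree first reduce the data to a measure of dependence for each pair of observed variables. When the variables are vectors, the usual measures are spectral: the singular values of $\Sigma_{xy}:=\mathbb E[xy^\top]$, the canonical correlations, or a log-determinant distance computed from them. With unlimited data this reduction preserves the topology. This work concerns its cost with finitely many samples.

The reference point is the Spectral Recursive Grouping algorithm of Anandkumar, Chaudhuri, Hsu, Kakade, Song and Zhang [1]. Their analysis assumes that each hidden variable in $\mathbb R^k$ is surrounded by leaves whose second-moment matrices have $k$-th singular value at least $\gamma_{\min}$. All singular values are at most $\gamma_{\max}$, and a parameter $\rho_{\max}<1$ limits the correlation between hidden variables. For fixed $k$ and observations of bounded scale, the algorithm recovers a tree with $n$ leaves, with probability $1-\eta$, from

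$$O\left(\frac{\gamma_{\max}^2}{\gamma_{\min}^4(1-\rho_{\max})^2}\,\log\frac n\eta\right)\tag{1}$$

samples. Estimating a correlation of size $\gamma_{\min}$ to relative accuracy $1-\rho_{\max}$ takes only about $\gamma_{\min}^{-2}(1-\rho_{\max})^{-2}$ samples. The extra factor $(\gamma_{\max}/\gamma_{\min})^2$ enters through one step of their proof, the correlation transfer lemma. One might expect a better use of the same singular values to remove it.

Later work applied recursive grouping [3], neighbor joining [12] and spectral neighbor joining [8] to multivariate log-determinant distances [7, 15]. The known lower bounds address other aspects of the problem. Mossel [10] showed that deep trees can require polynomially many samples. Zhang and Tan [15] gave a bound for vector-valued Gaussian trees in terms of the number of leaves and the largest distance. Closest to this work are two results on restricted classes of methods. Gascuel and Steel [5] proved a lower bound for all distance methods when the distances carry independent Gaussian errors of equal variance. Steel [13] showed that pairwise distributions can fail to identify a tree when substitution rates vary across sites. On the positive side, Roch [11] showed that pairwise data can be nearly optimal for reversible models with short edges. None of these results gives a dependence on the condition number.

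We prove that (1) is optimal among all estimators that use pairwise singular values or pairwise canonical correlations (Theorem 1). The result requires $k$ and $\gamma_{\max}/\gamma_{\min}$ to exceed an absolute constant, $n\ge(\gamma_{\max}/\gamma_{\min})^3$, and either $\gamma_{\max}$ or $1-\rho_{\max}$ to be polynomially small. It concerns the exact empirical spectra of a single iid sample, with no added noise. Without the smallness assumption, we determine up to an absolute constant how accurately the singular values must be known to identify the tree (Theorem 2). For log-determinant methods, a polynomial loss already occurs in hidden Markov models with $k=3$ (Theorem 3).

The construction starts from the observation that the well-correlated pairs in [1] form a *triplet cover* of the tree [4]. Exact distances on a triplet cover determine the tree [6]. We build a cover with a square-summable perturbation of the edge lengths that changes the topology but barely changes the covered distances. Additional coordinates then move the change in every other pair into singular values of order at most $\gamma_{\min}^2/\gamma_{\max}$. The factor $\log n$ comes from planting many copies of one ambiguity, a standard device also used in [5].

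## 2 Preliminaries

### 2.1 Linear tree models

The observed variables are the $n$ leaves of a directed tree $\mathbb T$, and the hidden variables are its internal nodes. The joint distribution is Markov with respect to $\mathbb T$. A *branch* at a hidden node $h$ is a component of $\mathbb T-h$. An edge is *internal* if both of its ends are hidden. We write $\sigma_s(\cdot)$ for the $s$-th largest singular value, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The following conditions are those of [1].

**Condition 1** (Linearity). The conditional mean of each variable given its parent is a linear function of the parent.

**Condition 2** (Rank). Hidden variables lie in $\mathbb R^k$. These linear maps, and the matrices $\mathbb E[hh^\top]$ for hidden $h$, have rank $k$.

**Condition 3** (Non-redundancy). Hidden nodes have degree at least three, and distinct hidden $h,g$ satisfy $\det(\mathbb E[hg^\top])^2\le\rho_{\max}^2\det(\mathbb E[hh^\top])\det(\mathbb E[gg^\top])$.

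**Condition 4** (Correlation). From any three branches at a hidden node, one can choose one leaf each so that $\sigma_k(\Sigma_{xy})\ge\gamma_{\min}$ for all three pairs.

Let $\mathcal G$ be the class of centered Gaussian models on binary trees with $n$ leaves that satisfy these conditions, in which every variable has covariance $I_k$ and $\|\Sigma_{xy}\|\le\gamma_{\max}$ for distinct leaves. Set

$$\kappa:=\gamma_{\max}/\gamma_{\min},\qquad \epsilon:=1-\rho_{\max}.$$

Throughout, $\gamma_{\max}\le1/2$ and $\epsilon\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Spectral estimators

Let $\hat\Sigma_{xy}$ be the empirical second-moment matrices of $N$ iid samples. A *spectral summary* consists of all the matrices $\hat\Sigma_{xx}$, together with one of the following:

- the singular values of $\hat\Sigma_{xy}$ for all $x\ne y$ (the *raw* summary);
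- the singular values of $\hat\Sigma_{xx}^{-1/2}\hat\Sigma_{xy}\hat\Sigma_{yy}^{-1/2}$ for all $x\neq y$ (the *whitened* summary).

A *spectral estimator* is any function of one of these two summaries. It may know the parameters of $\mathcal G$, and its running time is unrestricted. Spectral Recursive Grouping is such an estimator. So is any algorithm applied to the empirical log-determinant distances, with or without normalization by the marginal determinants.

The proof of Theorem 1 of [1] shows that Spectral Recursive Grouping succeeds whenever all singular values are estimated to within its threshold $\Delta$, provided that

$$\Delta<\frac{\gamma_{\min}^2\,\epsilon}{10\,k\,\gamma_{\max}}.\tag{2}$$

For $N\ge k+\log(n/\eta)$, Gaussian covariance estimation [14, Section 4.7] gives the accuracy $C\sqrt{(k+\log(n/\eta))/N}$ for all pairs with probability $1-\eta$. Hence the bound (1) holds on $\mathcal G$ for fixed $k$.

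## 3 Nearly isospectral tree models

This section constructs models $P_0,\dots,P_m\in\mathcal G$ on distinct trees $\mathbb T_0,\dots,\mathbb T_m$. The lemmas are proved in Appendix B.

### 3.1 The trees

Fix $R:=12$ and integers $J,m\ge1$ with $n\ge20m2^J$. A *block* is built from a rooted complete binary tree with $J$ levels of edges, called its skeleton. A skeleton edge at level $j\in\{1,\dots,J\}$ receives an amplitude $\alpha=\pm2^{1-j}$, with opposite signs for sibling edges. It is then replaced by the following path with weighted edges.

```
         0          α          α          −α
top ---------- h0 -------- h1 -------- h2 ---------- bottom
               |           |           |
               x0          x1          x2
```

Two more leaves are attached to each of the $2^J$ lowest skeleton vertices, so a block has $8\cdot2^J-6$ leaves. In the skeleton edge of amplitude $+1$, we call the edge $h_0h_1$ *critical* and the leaves $x_0,x_1$ *twins*.

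To form $\mathbb T_0$, take a path of hidden nodes, called the spine. Join the roots of $m$ blocks to interior spine nodes that are at least $2R$ apart. Attach leaves to the other spine nodes to give them degree three, and choose the length of the spine so that there are exactly $n$ leaves. Edges without a specified weight have weight zero. For $i\ge1$, the tree $\mathbb T_i$ is obtained by interchanging the twins of block $i$.

Contracting the critical edges turns every $\mathbb T_i$ into the same tree. Distances are measured by counting internal edges in that tree, and $d(x,y)$ denotes the distance between two leaves. Let $\psi_i(x,y)$ be the total weight of the edges of block $i$ on the path from $x$ to $y$ in $\mathbb T_0$. Define

$$\delta^0:=\sum_{j=1}^m\psi_j,\qquad\delta^i:=\delta^0-2\psi_i\quad(i\ge1).$$

Thus $\delta^i$ is the path weight after the signs in block $i$ are reversed. Summing geometric series shows that $\sum_j|\psi_j|\le12$ for every pair, and that the squared weights in a block sum to at most $12$.

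The weights are of order one near the root of a block. Even so, there is a triplet cover on which they almost cancel.

**Lemma 1** (Cover). *One can choose for each hidden node a triple of leaves, one from each branch, so that the same triples serve for all of $\mathbb T_0,\dots,\mathbb T_m$. The set $G$ of pairs contained in these triples satisfies $d\le R$. For each $i\geq 1$, the function $\psi_i$ vanishes on all but at most $6\cdot2^J$ pairs of $G$, and $|\psi_i|\le2^{1-J}$ on $G$.*

### 3.2 The distributions

Call a pair of leaves *near* if it is not a pair of twins and $d\le2R$. Order each near pair arbitrarily. Color the near pairs so that the first leaves of any two pairs of the same color are at distance at least $18R$. Degrees are bounded, so greedy coloring achieves this with an absolute constant number $q$ of colors. The *territory* of a near pair is the ball of radius $3R$ around its first leaf. Set

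$$\theta:=\frac{16e^{36}}{\kappa},\quad\lambda:=\theta^{1/R},\quad\tau:=\frac{\gamma_{\max}}{4e^{24}},\quad\nu:=1+4q,\quad r:=\Big\lfloor\frac k{2\nu}\Big\rfloor,\quad t:=\frac{\log(1/\rho_{\max})}{2r}.$$

We assume $k\ge2\nu$ and $\lambda\le1/64$. Note that $t\le\epsilon/r\le1/2$.

A *coordinate* of $P_i$ assigns a correlation in $(0,1]$ to each internal edge of $\mathbb T_i$ and a positive loading to each leaf. Its *entry* for a pair of leaves is the product of their loadings and of the correlations on the path between them. We use $\nu$ coordinates.

**The main coordinate:** All loadings are $1$, and an edge of length $z$ has correlation $e^{-z}$. Write $\ell:=\log(1/\lambda)$. In $P_0$, a non-critical internal edge of weight $w$ has length $\ell+tw$, and a critical edge has length $t$.

In $P_i$ we reverse the signs of the weights in block $i$. The path $(\text{top},h_0,h_1,h_2)$ through its critical edge would then have lengths $(\ell,-t,\ell-t)$. We replace it by the path $(\text{top},h_1,h_0,h_2)$ with lengths $(\ell-t,\ t,\ \ell-2t)$. This produces $\mathbb T_i$ and keeps every node at the same position along the path. Every internal edge has length at least $t$. The entry is $e^{-t}$ for twins, and for all other pairs it is

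$$\lambda^{d(x,y)}e^{-t\delta^i(x,y)}.\tag{3}$$

**The correcting coordinates:** There are four for each color. In all four, an internal edge has correlation $1$ if it is critical or lies in a territory of that color, and correlation $\lambda$ otherwise. For a near pair $(x,y)$ of that color, put

$$a:=\lambda^{d(x,y)/2},\qquad b:=\begin{cases}\sqrt\theta&\text{if }\{x,y\}\in G,\\ \theta&\text{otherwise,}\end{cases}\qquad\delta:=\delta^i(x,y).$$

The loadings of $x$ are $(ae^{t\delta},ae^{-t\delta},be^{t\delta},be^{-t\delta})$, and those of $y$ are $(a,b,a,b)$. A leaf that is in no near pair of that color has loadings $(1,1,1,1)$.

For this pair, the main entry and the four correcting entries are

$$a^2e^{-t\delta};\qquad a^2e^{t\delta},\quad abe^{-t\delta},\quad abe^{t\delta},\quad b^2e^{-t\delta}.\tag{4}$$

Changing the sign of $\delta$ permutes the first four numbers. Only the last one reveals the change.

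**The Gaussian model:** Take $2r$ copies of each coordinate. Fill the remaining $k-2\nu r$ dimensions with coordinates whose correlations and loadings all equal $1$. In each dimension, independently, the hidden variables form a unit-variance Gaussian tree model with the given correlations. A leaf $x$ with parent $h$ is

$$x=\sqrt\tau\,L\,\Gamma_x h+\text{noise},$$

where $\Gamma_x$ is the diagonal matrix of its loadings. The noise is independent and Gaussian, and it makes the covariance of $x$ the identity.

In the *plain* models, $L=I$. For $t\le c$ we also use *tilted* models. To define them, group the copies in twos, which identifies the first $2\nu r$ dimensions with $r$ copies of $\mathbb C^\nu$. On each of these, $L$ acts as the Hermitian matrix

$$I+t^{1/3}K,\qquad K_{ss'}:=\sqrt{-1}\,\operatorname{sign}(s'-s),$$

and it acts as the identity on the remaining dimensions. In both cases $L$ is a real symmetric matrix with $I/2\preceq L\preceq2I$.

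Let $D^i_{xy}$ be the $\nu\times\nu$ diagonal matrix of entries for $(x,y)$ in $P_i$. The second-moment matrix $\Sigma^i_{xy}$ equals $\tau LD^i_{xy}L$ on each copy of $\mathbb C^\nu$, and $\tau I$ on the remaining dimensions.

### 3.3 Properties of the models

**Validity:** The correcting coordinates make many pairs ill-conditioned, but they spare the pairs in $G$.

**Lemma 2** (Validity). *The models $P_0,\dots,P_m$, plain or tilted, belong to $\mathcal G$. The covariance $\Sigma^i$ of all the leaves satisfies $\Sigma^i\succeq I/2$.*

**Cancellation:** The next lemma extends the observation about (4) to all pairs at once.

**Lemma 3** (Cancellation). *Fix $i\ge1$. For each pair of leaves there is a diagonal matrix $S$, whose entries are nonnegative integer powers of $\sqrt\lambda$, such that $D^0_{xy}$ and $D^i_{xy}$ are within $Ct$ of $S$. The coordinates split into three kinds:*

1. *fixed coordinates, whose entries agree in $P_0$ and $P_i$;*
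2. *disjoint couples $\{s,s'\}$ with $S_{ss}=S_{s's'}$, whose entries have the form $S_{ss}e^{\pm t\beta}$ with $|\beta|\le12$ and are interchanged between $P_0$ and $P_i$;*
3. *residual coordinates.*

*If $Y_{xy}$ is the restriction of $D^i_{xy}-D^0_{xy}$ to the residual coordinates, then*

$$\max_{x\neq y}\|Y_{xy}\|\le Ct(\theta^2+\theta2^{-J}),\qquad\sum_{x\ne y}\|Y_{xy}\|_F^2\le Ct^2(\theta^4+\theta^22^{-J}).$$

**Alignment:** Interchanging two coordinates is a large rotation, which could be detected through the sampling fluctuations. The purpose of the tilt is to achieve the same cancellation with a small rotation.

**Lemma 4** (Alignment). *Fix $i\ge1$. There are orthogonal matrices $O_{xy}$ such that the errors $E_{xy}:=O_{xy}\Sigma^i_{xy}O_{xy}^\top-\Sigma^0_{xy}$ satisfy*

$$\sum_{x\ne y}\|E_{xy}\|_F^2\le Cr\tau^2t^2\big(\theta^4+\theta^22^{-J}+\zeta\big).$$

*For the plain models, $\zeta=0$ and $\|E_{xy}\|\le C\tau t(\theta^2+\theta2^{-J})$. For the tilted models, $\zeta=n^2t^{2/3}$ and $\|O_{xy}-I\|\le Ct^{2/3}$.*

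## 4 Lower bounds for structure recovery

The main result is the following. All three theorems are proved in Appendix C.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n,k,\kappa\ge C$ and $\eta\le1/4$, and suppose that*

$$\min\{\gamma_{\max},\epsilon\}\le\big(nk\kappa\log(1/\eta)\big)^{-8}.\tag{5}$$

*If a spectral estimator recovers the undirected tree from $N$ samples with probability at least $1-\eta$ for every model in $\mathcal G$, then*

$$N\ \ge\ c\,\frac{k\min\{n,\kappa^2\}}{\gamma_{\min}^2\,\epsilon^2}\,\log\frac{1+n/\kappa^2}{\eta}.$$

For $n\ge\kappa^3$, the right side is of order

$$\frac{k\,\gamma_{\max}^2}{\gamma_{\min}^4(1-\rho_{\max})^2}\log\frac n\eta .$$

For each fixed $k\ge C$, Spectral Recursive Grouping is therefore minimax optimal among spectral estimators in this range.

The loss on these models comes from discarding the singular vectors. Consider the leaves $x_1,x_2$ on the skeleton edge that contains the critical edge of block $i$. Their second-moment matrix is the same in all the models except $P_i$. By (3), it differs in $P_i$ by at least $c\sqrt r\,\tau\lambda t\ge c\gamma_{\min}\epsilon/\sqrt k$ in Frobenius norm. By Bernstein's inequality, thresholding one linear function of this matrix per block identifies the model from $O(k\gamma_{\min}^{-2}\epsilon^{-2}\log(m/\eta))$ samples. This is smaller than the bound of Theorem 1 by a factor of order $\min\{n,\kappa^2\}$.

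The second theorem does not need (5), and it is sharp in $k$ as well.

**Theorem 2.** *Let $k,\kappa\ge C$ and $n\ge\kappa$. There are two models in $\mathcal G$ with different trees such that, for all distinct leaves $x,y$ and all $s\le k$,*

$$\big|\sigma_s(\Sigma_{xy})-\sigma_s(\Sigma'_{xy})\big|\le C\,\frac{\gamma_{\min}^2\,\epsilon}{k\,\gamma_{\max}}.$$

*For even $k$, the same holds for discrete Markov models with $k$ states, uniform marginals and $\gamma_{\max}=1/k$.*

Thus no procedure that is given only confidence intervals for the singular values can relax the requirement (2) by more than an absolute constant.

The dimension required above is large, because all $k$ singular values have to be matched. To match determinants, three dimensions suffice for a polynomial loss.

**Theorem 3.** *Let $k=3$, $\kappa\ge C$, $n=\lceil\kappa\rceil$, $\eta\le c$ and $\epsilon\le(\kappa\log(1/\eta))^{-8}$. Consider an estimator that depends only on the matrices $\hat\Sigma_{xx}$ and the numbers $\det\hat\Sigma_{xy}$. If it succeeds with probability $1-\eta$ on all models in $\mathcal G$ whose hidden nodes form a path, then*

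$$N\ge c\,\frac{\gamma_{\max}}{\gamma_{\min}^3\,\epsilon^2}\log\frac1\eta .$$

*Remark.* The theorem in [1] is stated for bounded observations, and our examples can be made bounded. Put $z^2:=2\log(4Nnk/\eta)$. Whenever a standard Gaussian innovation exceeds $z$ in magnitude, keep its sign and replace its magnitude by the constant that preserves the variance. This preserves Conditions 1–4 and all second moments, and it changes the sample with probability at most $\eta$. The leaves then have norm $O(z\sqrt k)$, because every non-critical edge with an innovation has correlation at most $1/2$. Theorem 1 therefore holds for these bounded models when $\eta\le1/8$.

We have not optimized the constants or the exponent in (5). We do not determine the exact dependence of the sample size on $k$, or whether (5) can be dropped from Theorem 1.

## A Comparison of empirical spectra

The lemma below passes from population spectra to empirical ones. Its proof expands the Wishart density, as in the comparisons of Wishart and Gaussian ensembles in [2, 9].

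Let $p:=nk$. Let $\Sigma,\Sigma'\succeq I/2$ be $p\times p$ covariance matrices with identity diagonal blocks, and let $P,P'$ be the laws of $N$ centered Gaussian samples with these covariances. Given an orthogonal matrix $O_{xy}$ for each pair, define a linear map $\mathcal O$ on symmetric matrices. It fixes the diagonal blocks and sends the block $X_{xy}$ to $O_{xy}X_{xy}O_{xy}^\top$. Put $E:=\mathcal O\Sigma-\Sigma'$.

**Lemma 5** (Comparison). *There are absolute constants $c_1,C_1>0$ such that the following holds. Suppose $u\ge C_1p$, $\sqrt N\|E\|_F\le u$ and $\mu\le c_1u^{-5}$, and suppose that either*

*(a) $\|\Sigma-I\|\le\mu$ and $\|\Sigma'-I\|\le\mu$; or*

*(b) $\|\Sigma-\Sigma'\|\le\mu$ and $\|O_{xy}-I\|\le\mu$ for all pairs.*

*Then every event $A$ that is determined by a spectral summary and has $P(A)\ge3/4$ satisfies*

$$P'(A)\ge\exp\big(-C_1(1+N\|E\|_F^2)\big).$$

*In case (b), one may instead let $\mathcal O$ send $X_{xy}$ to $M_{xy}X_{xy}$, where $\det M_{xy}=1$ and $\|M_{xy}-I\|\le\mu$. The conclusion then holds for events determined by the matrices $\hat\Sigma_{xx}$ and the numbers $\det\hat\Sigma_{xy}$.*

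*Proof.* In both cases $\|\Sigma-\Sigma'\|\le2\mu$. If $N\le u^9$, the Kullback–Leibler divergence between $P$ and $P'$ is at most

$$CN\|\Sigma-\Sigma'\|_F^2\le Cu^9p\mu^2\le Cc_1^2.$$

For small $c_1$, Pinsker's inequality gives $P'(A)\ge1/2$. From now on, assume $N>u^9$.

Let $W$ be the $p\times p$ empirical second-moment matrix, and let $Z:=W-\Sigma$. Write $\langle X,X'\rangle_\Sigma:=\operatorname{tr}(\Sigma^{-1}X\Sigma^{-1}X')$. The associated norm satisfies $|X|_\Sigma\le2\|X\|_F$. Under $P$, the density of $W$ is

$$f(W)=c_{N,p}\det(W)^{-(p+1)/2}\exp\Big(-\frac N2\big[\operatorname{tr}(\Sigma^{-1}W)-p-\log\det(\Sigma^{-1}W)\big]\Big),$$

where $c_{N,p}$ does not depend on $\Sigma$. When $\|Z\|_F\le1/4$, the bracket equals $\frac12|Z|_\Sigma^2+O(\|Z\|_F^3)$. The density $f'$ under $P'$ has the same form.

*A change of variables.* For the raw summary and for determinants, let $\Phi:=\mathcal O$. For the whitened summary, let $\Phi$ fix the diagonal blocks and send $W_{xy}$ to

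$$\big(W_{xx}^{1/2}O_{xy}W_{xx}^{-1/2}\big)\,W_{xy}\,\big(W_{yy}^{1/2}O_{xy}W_{yy}^{-1/2}\big)^\top.$$

In each case $\Phi$ preserves the relevant summary. For fixed diagonal blocks it is linear with determinant $\pm1$, so it is injective and preserves Lebesgue measure.

Let $F:=\Phi(W)-\mathcal OW$, which is nonzero only in the whitened case. For small $Z$, each parenthesized matrix above is within $C\|Z\|\,\|O_{xy}-I\|$ of $O_{xy}$. Also $\|O_{xy}-I\|\,\|W_{xy}\|\le C(\mu+\|Z\|)$ under either (a) or (b). Hence

$$\|F\|_F\le Cp\,\|Z\|\,(\mu+\|Z\|).$$

*A likely event.* Put $\tilde E:=\mathcal O^{-1}E$ and $\tilde F:=\mathcal O^{-1}F$. Under $P$,

$$N\,\mathbb E\|Z\|_F^2=(\operatorname{tr}\Sigma)^2+\|\Sigma\|_F^2\le2p^2,\qquad\operatorname{Var}\langle Z,\tilde E\rangle_\Sigma=2|\tilde E|_\Sigma^2/N.$$

So, for $C_1\geq4$, the event $\mathcal E$ on which $\sqrt N\|Z\|_F\le u$ and $\sqrt N|\langle Z,\tilde E\rangle_\Sigma|\le4|\tilde E|_\Sigma$ has probability at least $3/4$. On $\mathcal E$ we have $\sqrt N\|F\|_F\le C/u$. Moreover,

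$$\Phi(W)-\Sigma'=\mathcal O(Z+\tilde E+\tilde F)$$

has Frobenius norm at most $Cu/\sqrt N$, which is below $1/4$ when $C_1$ is large.

*The density ratio.* For every symmetric $X$,

$$\big|\,|\mathcal OX|_{\Sigma'}^2-|X|_\Sigma^2\,\big|\le C\mu\|X\|_F^2.$$

Under (a), this holds because both terms are within $C\mu\|X\|_F^2$ of $\|X\|_F^2$. Under (b), it follows from $\|\mathcal OX-X\|_F\le2\mu\|X\|_F$ and $\|\Sigma^{-1}-\Sigma'^{-1}\|\le4\mu$. Therefore, on $\mathcal E$,

$$N|\Phi(W)-\Sigma'|_{\Sigma'}^2\ \le\ N|Z+\tilde E|_\Sigma^2+C\ \le\ N|Z|_\Sigma^2+C(1+N\|E\|_F^2).$$

The cubic terms in the two exponents contribute at most $Cu^3/\sqrt N\le C$. Both $W$ and $\Phi(W)$ are at least $I/4$, and they differ by at most $C(\mu+u/\sqrt N)$. So the logarithms of the two determinant prefactors differ by at most $Cp^2(\mu+u/\sqrt N)\le C$. It follows that $f'(\Phi(W))\ge e^{-C(1+N\|E\|_F^2)}f(W)$ on $\mathcal E$.

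Since $\Phi(A\cap\mathcal E)\subseteq A$ and $P(A\cap\mathcal E)\ge1/2$,

$$P'(A)\ge\int_{A\cap\mathcal E}f'(\Phi(W))\,dW\ge\tfrac12e^{-C(1+N\|E\|_F^2)}.\qquad\square$$

## B Analysis of the models

### B.1 Proof of Lemma 1

For each hidden node of $\mathbb T_0$, we choose a leaf in each branch at distance at most six. The path to that leaf will meet at most one block, and it will have weight zero except in one case noted below.

On a skeleton edge of amplitude $\alpha$, the path from the top to $x_j$ has weight $j\alpha$. The path from $x_j$ to the bottom has weight $(1-j)\alpha$.

- At the node $h_j$, choose $x_j$ itself. In the upper branch, choose the leaf $x_j$ of the sibling skeleton edge, which is reached with weight $j\alpha-j\alpha=0$. In the lower branch, if $j=1$, choose the leaf $x_0$ of either child edge. If $j\in\{0,2\}$, choose the leaf $x_2$ of the child edge with amplitude $(j-1)\alpha/2$. The weight is zero in both cases.
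- The exception is level $J$, where there are no child edges. There we choose a leaf attached to the bottom vertex, which is reached with weight at most $2^{1-J}$ in magnitude.
- At a skeleton vertex, choose the leaves $x_0$ of the two child edges, or the two attached leaves if the vertex is lowest. In the upper branch, choose the leaf $x_1$ of the parent edge. At the root of a block, choose instead a nearest leaf on the spine.
- At a spine node, choose a nearest spine leaf in each branch that contains one. In a branch that is a block, choose a leaf $x_0$ at level one.

The path between two leaves of a triple is the union of two of these paths, so $d\le12$. The exception affects two pairs at each of $3\cdot2^J$ nodes per block.

Passing to $\mathbb T_i$ exchanges the order of the two ends of a critical edge. The upper and lower leaves chosen for these two nodes remain above and below them. All other nodes keep the same leaves in their branches. So the same triples serve for $\mathbb T_i$. $\square$

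### B.2 Proof of Lemma 2

Loadings are at most $e^{12}$, so $\|\sqrt\tau L\Gamma_x\|^2\le\gamma_{\max}\le1/2$. Thus the noise is well defined and has covariance at least $I/2$. This gives $\Sigma^i\succeq I/2$ and $\|\Sigma^i_{xy}\|\le\gamma_{\max}$. Conditions 1 and 2 hold by construction. Each internal edge has correlation at most $e^{-t}$ in the $2r$ copies of the main coordinate. Since $e^{-2rt}=\rho_{\max}$, Condition 3 holds.

For Condition 4, we show that every entry of a pair $\{x,y\}\in G$ is at least $\theta e^{-12}$. For the main coordinate, this follows from $d\le R$. For the coordinates of a given color, there are three possibilities.

- If the pair has that color, then $a\ge\sqrt\theta=b$, and (4) gives the bound.
- If exactly one of its leaves is in a near pair of that color, then the path from $x$ to $y$ lies in that pair's territory. The entry is then a single loading, which is at least $\theta e^{-12}$.
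- If neither leaf is in such a pair, the entry is at least $\lambda^R=\theta$.

The leaves cannot belong to two different near pairs of one color, since such pairs are at distance at least $14R$. Hence $\sigma_k(\Sigma^i_{xy})\ge\tau\theta e^{-12}/4=\gamma_{\min}$. $\square$

### B.3 Proof of Lemma 3

Let $S$ consist of the entries evaluated at $t=0$. These are powers of $\sqrt\lambda$ and are the same in all the models. Every entry differs from its value in $S$ by a factor $e^{O(t)}$.

The path of a near pair $\pi$ meets at most one block, so $\delta^i(\pi)=\pm\delta^0(\pi)$. Consequently, two entries that equal $S_{ss}e^{t\delta^j(\pi)}$ and $S_{ss}e^{-t\delta^j(\pi)}$ in each model $P_j$ are either both fixed or form a couple. We say that such entries *cancel*.

Fix leaves $x,y$, and write $d=d(x,y)$. The main coordinate is fixed if they are twins, and it is declared residual if $d>2R$. The remaining case is covered by (i) below. For each color, exactly one of the following holds.

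(i) *The leaves form a near pair of this color.* By (4), the main coordinate cancels with the first correcting coordinate, and the second cancels with the third. The fourth is residual, with $S_{ss}=b^2$.

(ii) *At most one of the leaves is in a near pair of this color.* The four coordinates have the same correlation along the path, and it does not depend on the model. If one of the leaves is the first leaf of its pair, then the first two coordinates cancel, and so do the last two. Otherwise all four are fixed.

(iii) *The leaves are in different near pairs of this color.* We declare all four coordinates residual. The path meets some number $j\ge2$ of territories. Each contains at most $6R$ of its edges, and consecutive territories are at least $12R$ apart. Since $12R(j-1)\ge6Rj$, at least half of the edges have correlation $\lambda$. Thus $S_{ss}\le\lambda^{d/2}$ and $d\ge12R$.

It remains to bound the residuals. In case (i) with $\{x,y\}\in G$, the residual has magnitude at most $Ct\theta|\psi_i(x,y)|$. By Lemma 1, these residuals are at most $Ct\theta2^{-J}$, and their squares sum to at most $Ct^2\theta^22^{-J}$.

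For every other residual, the relations $\lambda^{2R}=\theta^2$ and $\sqrt\lambda\le1/8$ give $S_{ss}\le\theta^28^{4R-d}$. Its magnitude is therefore at most

$$Ct\,\theta^2\,8^{-d}\sum_\pi|\psi_i(\pi)|,$$

where the sum has at most two terms, and each $\pi$ is either $\{x,y\}$ or a near pair containing $x$ or $y$. This is at most $Ct\theta^2$, which proves the first bound.

For the second bound, note that the paths of these pairs contain at most $C(d+1)$ edges, all within distance $d+2R$ of both $x$ and $y$. The contracted tree has degree at most four. So, for a given edge and a given $d$, at most $C9^d$ pairs $\{x,y\}$ can involve that edge. By Cauchy–Schwarz, the squares of these residuals sum to at most

$$Ct^2\theta^4\sum_{e\in\text{block }i}w_e^2\ \sum_{d\ge0}(d+1)\Big(\frac9{64}\Big)^d\le Ct^2\theta^4,$$

where $w_e$ is the weight of $e$. $\square$

### B.4 Proof of Lemma 4

In the plain models, let $O_{xy}$ interchange the coordinates of each couple, in every copy. Then $E_{xy}$ consists of $2r$ copies of $\tau Y_{xy}$, and Lemma 3 gives both claims.

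In the tilted models, fix a pair and work on $\mathbb C^\nu$. Write $\xi:=t^{1/3}$ and $L=I+\xi K$. By Lemma 3,

$$D^i-D^0=tSH+Y,$$

where $H$ is real and diagonal, is supported on the couples, and has $\|H\|\le C$. Partition the coordinates into level sets of $S$. The two members of a couple lie in the same level set and have opposite entries in $H$. So $H$ has trace zero on each level set.

**Claim.** *There is a skew-Hermitian $A$ with $\|A\|\le C/\xi$ and $[A,LSL]=SH+O(\xi)$.*

*Proof.* Let $V$ be a level set of size $j$. The principal submatrix $K_V$ has the same form as $K$. For each $z$ with $z^j=-1$, direct multiplication shows that $(1,z,\dots,z^{j-1})$ is an eigenvector of $K_V$, with eigenvalue $\sqrt{-1}\,(1+z)/(1-z)$. These $j$ eigenvalues are distinct, and each eigenvector has entries of equal modulus. Since $H_V$ is diagonal with trace zero, it has zero diagonal in this eigenbasis. Dividing its entries by the eigenvalue differences gives a skew-Hermitian $A_V$ with $[A_V,K_V]=H_V/2$. Its norm is at most $C$, because $j\le\nu$.

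Let $A_0$ be the direct sum of the $A_V$, and let $M:=[A_0,K]$, which is Hermitian. Since $A_0$ commutes with $S$,

$$[A_0,KS+SK]=MS+SM.$$

This matrix agrees with $SH$ on the diagonal blocks. To cancel its other entries, define

$$(A_1)_{ss'}:=\frac{S_{ss}+S_{s's'}}{S_{ss}-S_{s's'}}\,M_{ss'}\quad\text{if }S_{ss}\ne S_{s's'},$$

and $(A_1)_{ss'}:=0$ otherwise. Then $A_1$ is skew-Hermitian, and $[A_0,KS+SK]+[A_1,S]=SH$. Distinct entries of $S$ differ by a factor of at least $8$, so $\|A_1\|\le C$. As $LSL=S+\xi(KS+SK)+O(\xi^2)$, the matrix $A:=A_0/\xi+A_1$ has the required properties. $\square$

Let $U:=e^{-tA}$. It is unitary, and $\|U-I\|\le Ct^{2/3}$. Using $D^i=S+O(t)$ and the claim,

$$U\,LD^iL\,U^*=LD^iL-tSH+O(t\xi+t^2/\xi^2).$$

On the other hand, $LD^iL-LD^0L=tSH+Y+O(t\xi)$. Therefore

$$U\,LD^iL\,U^*-LD^0L=Y+O(t^{4/3}).$$

Let $O_{xy}$ act as $U$ on each of the $r$ copies of $\mathbb C^\nu$, and as the identity elsewhere. Summing over pairs and applying Lemma 3 completes the proof. $\square$

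## C Analysis of the lower bounds

### C.1 Proof of Theorem 1

Let $C_1$ be the constant in Lemma 5, and put $C_0:=100e^{C_1}$. Choose $J$ and $m$ by

$$2^J\le\frac{\min\{n,\kappa^2\}}{C_0}<2^{J+1},\qquad m:=\Big\lfloor\frac n{20\cdot2^J}\Big\rfloor.$$

Then $m\ge(C_0/80)(1+n/\kappa^2)$. If $\gamma_{\max}$ satisfies the bound in (5), use the plain models. Otherwise $\epsilon$ satisfies it, and we use the tilted models. In that case $t\le\epsilon$ implies $n^2t^{2/3}\le\theta^4$.

We have $\tau\theta\le C\gamma_{\min}$, $rt^2\le C\epsilon^2/k$ and $\theta^2\le C2^{-J}$. So for each $i\geq 1$, Lemma 4 gives

$$\|\mathcal O\Sigma^i-\Sigma^0\|_F^2\le\mathcal D^2:=\frac{C\,\gamma_{\min}^2\,\epsilon^2}{k\min\{n,\kappa^2\}}.$$

Let $\Lambda:=\log\big((1+n/\kappa^2)/\eta\big)$, and suppose for contradiction that $N\mathcal D^2\le\Lambda/C_1$. We apply Lemma 5 with $\Sigma=\Sigma^i$, $\Sigma'=\Sigma^0$ and $u:=C_1nk\log(1/\eta)$. Then $\sqrt N\mathcal D\le u$. For the plain models, case (a) holds with $\mu=n\gamma_{\max}$. For the tilted models, case (b) holds with $\mu=C(nt+t^{2/3})$. In both cases, (5) and $\kappa\ge C$ give $\mu\le c_1u^{-5}$.

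Let $A_i$ be the event that the estimator returns $\mathbb T_i$. It has probability at least $3/4$ under $P_i$, so by Lemma 5 it has probability at least $e^{-C_1-\Lambda}$ under $P_0$. The events $A_1,\dots,A_m$ are disjoint, and each is an error under $P_0$. Hence

$$\eta\ \ge\ m\,e^{-C_1-\Lambda}\ \ge\ \frac{C_0e^{-C_1}}{80}\,\eta\ >\ \eta,$$

a contradiction. Therefore $N>\Lambda/(C_1\mathcal D^2)$. $\square$

### C.2 Proof of Theorem 2

Take the plain models with $m=1$ and $2^J\le n/20<2^{J+1}$. Since $n\ge\kappa$, we have $2^{-J}\le\theta$. Lemma 4 gives

$$\|E_{xy}\|\le C\tau t\theta^2\le C\gamma_{\min}\epsilon/(k\kappa),$$

and Weyl's inequality proves the first statement.

For the second, take these two models in dimension $k/2$, with $1/2$ and $k\gamma_{\min}$ in place of $\gamma_{\max}$ and $\gamma_{\min}$. Form Markov models on the states $(s,\pm)$, $s\le k/2$, with a uniform root. Each edge preserves $s$ and multiplies the sign by an independent random sign. The mean of that sign is the correlation of the edge in dimension $s$, or $\sqrt\tau$ times the loading if the edge ends at a leaf.

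The joint probability matrix of two leaves is block diagonal. Its singular values are $1/k$, repeated $k/2$ times, together with the Gaussian singular values divided by $k$. The determinant ratios in Condition 3 are unchanged. So Conditions 1–4 hold, and the singular values of the two models differ by at most $C\gamma_{\min}^2\epsilon=C\gamma_{\min}^2\epsilon/(k\gamma_{\max})$. $\square$

### C.3 Proof of Theorem 3

**The chains:** Let the leaf $x_j$ have parent $h_j$, where $h_1=h_2$ and $h_{n-1}=h_n$. Put $j_0:=\lfloor n/2\rfloor$. Choose positions $z_j\in\mathbb R$ with $z_{j+1}=z_j$ for $j\in\{1,j_0,n-1\}$, and $z_{j+1}=z_j+3$ otherwise. Choose numbers $\phi_j\in[0,1]$ that equal $1$ at $j_0$ and $j_0+1$, vanish on $\{1,2,n-1,n\}$, and change by at most $4/n$ per step.

Let $t:=\log(1/\rho_{\max})/6$. In the model $P_\pm$, place $h_j$ at $z_j\pm(-1)^jt\phi_j$. Order the hidden chain by position, and let nodes at distance $z$ have second-moment matrix $e^{-z}I_3$. The two trees differ by interchanging $x_{j_0}$ and $x_{j_0+1}$. Distinct hidden nodes are at least $2t$ apart, so Condition 3 holds.

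**The leaves:** Let $e_1,e_2,e_3$ be the standard basis, and let $f_s:=e_s-\frac23(1,1,1)^\top$. The $f_s$ are orthonormal, and $|\langle e_s,f_{s'}\rangle|\ge1/3$ for all $s,s'$. Let $v_j$ run periodically through $e_1,f_1,e_2,f_2,e_3,f_3$, except that $v_j:=0$ for $j\in\{1,2,n-1,n\}$. With $\theta:=e^{14}/\kappa$, set

$$x_j=\sqrt{\gamma_{\max}}\,\Gamma_jh_j+\text{noise},\qquad\Gamma_j:=I-(1-\theta)v_jv_j^\top,$$

where the noise again makes the covariance the identity.

If $v_j\perp v_{j'}$, then $\sigma_3(\Gamma_j\Gamma_{j'})\ge\theta$. The triples $(x_{j-2},x_j,x_{j+2})$, together with the first three and the last three leaves, therefore verify Condition 4. So both models belong to $\mathcal G$.

**The discrepancy:** For each pair, $\Sigma^+_{jj'}=e^\beta\Sigma^-_{jj'}$ with $|\beta|\le4t$. There are two cases.

- Suppose $j,j'$ have the same parity, or one of $v_j,v_{j'}$ is zero. Then $|\beta|\le8t|j-j'|/n$. If both vectors are zero, then $\beta=0$. Otherwise $\sigma_3(\Gamma_j\Gamma_{j'})\le\theta$.
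- In all other cases, $|v_{j'}^\top\Gamma_{j'}^{-1}\Gamma_j^{-1}v_j|\ge\theta^{-2}/3$, so $\sigma_3(\Gamma_j\Gamma_{j'})\le3\theta^2$.

Let $g$ be a unit left singular vector of $\Sigma^-_{jj'}$ for its smallest singular value, and define

$$M_{jj'}:=e^{-\beta}\big(I+(e^{3\beta}-1)gg^\top\big).$$

This matrix has determinant one and is within $Ct$ of $I$. Also,

$$\|M_{jj'}\Sigma^+_{jj'}-\Sigma^-_{jj'}\|_F=|e^{3\beta}-1|\,\sigma_3(\Sigma^-_{jj'})\le C|\beta|\,\gamma_{\max}\,e^{-|j-j'|}\,\sigma_3(\Gamma_j\Gamma_{j'}).$$

Summing squares over the two cases gives

$$\|E\|_F^2\le C\gamma_{\max}^2t^2\big(\theta^2/n+n\theta^4\big)\le C\gamma_{\min}^2\epsilon^2/\kappa.$$

Take $u:=3C_1n\log(1/\eta)$ and $\mu:=Cnt$, so that $\mu\le c_1u^{-5}$. Either $\sqrt N\|E\|_F>u$, or the determinant form of Lemma 5 applies to the event that the estimator returns the tree of $P_+$. In the latter case, $\eta\ge\exp(-C_1(1+N\|E\|_F^2))$. For $\eta\le c$, both alternatives imply $N\|E\|_F^2\ge c\log(1/\eta)$, which proves the theorem. $\square$
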